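\documentclass[reprint,onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Dimension-Independent Fidelity Estimation of Quantum Resource States\\ via Streaming Clifford Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Resource states for fault-tolerant quantum computing have to be benchmarked without trusted non-Clifford gates.
For a general $m$-qubit target, the best known Clifford protocol with $1/\epsilon$ scaling, due to Takahashi and Fujii, estimates an infidelity $\epsilon$ to relative error $r$ from $O(1/(r^2\epsilon)+2^m/(r\epsilon))$ copies.
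Whether any dependence on $m$ is necessary was left open.
Here, we show that it is not.
Our streaming fidelity estimation (SFE) protocol uses at most $2000\,r^{-2}\epsilon^{-1}\log(8/\delta)$ copies for every pure target on any number of qubits, where $\delta$ is the failure probability.
This is optimal up to a universal constant.
The circuits are nonadaptive, do not depend on the target, and use $\log_2(1/\epsilon)+4$ memory qubits.
With adaptivity, the constant becomes optimal as well: for each fixed target, Clifford protocols asymptotically match arbitrary collective measurements as $\epsilon\to0$.
Finally, if each measurement involves at most a fixed number $k\geq2$ of copies, the worst-case cost at small $\epsilon$ is $\Theta(1/(r^2\epsilon)+2^{m/2}/(r\epsilon))$.
\end{abstract}

\maketitle

\section{Introduction}

The quality of a prepared resource state $\rho$ is measured by its infidelity $\epsilon:=1-\bra{\psi}\rho\ket{\psi}$ with a known $m$-qubit target $\ket{\psi}$.
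Useful resource states have very small $\epsilon$, so one asks for an estimate with relative error $r$ and failure probability $\delta$.
Projecting each copy onto the target does this with $O(r^{-2}\epsilon^{-1}\log(1/\delta))$ copies.
In a fault-tolerant architecture, however, only Clifford gates and Pauli measurements can be trusted in advance, and they do not realize this projection.
Direct fidelity estimation \cite{FL,dSLP} and classical shadows \cite{HKP} respect the restriction, but in the worst case their cost grows as $1/\epsilon^2$.

Lee \textit{et al.}\ \cite{Lee} proved that this quadratic cost is unavoidable for single-copy Clifford measurements on generic targets.
They recovered $1/\epsilon$ for symmetric magic states by twirling and Bell measurements (see also the experiment of Ref.~\cite{Daguerre}).
Takahashi and Fujii \cite{TF} removed the symmetry assumption with Bell-coherence fidelity estimation (BCFE).
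Their main theorem gives the optimal order $r^{-2}\epsilon^{-1}\log(1/\delta)$ for a single qubit.
In dimension $D=2^m$, their best bound is
\begin{align}\label{eq:old}
O\!\left[\left(\frac{1}{r^2\epsilon}+\frac{D}{r\epsilon}\right)\log\frac1\delta\right],
\end{align}
and they pose the necessary dependence on $m$, along with the improvement of the constants, as open problems.
Combined with classical shadows, Eq.~\eqref{eq:old} gives $O(\min\{D/\epsilon,1/\epsilon^2\})$ at fixed $r$ and $\delta$.
Certification with few-qubit measurements \cite{HPS,GHO,CLSW} does not close this gap, because its $1/\epsilon$ scaling relies on target-dependent non-Clifford bases.

In this work, we determine the dependence on the dimension and the asymptotically optimal constant.
\begin{enumerate}
\item \textit{No dependence on the dimension} (Theorem~\ref{thm:main}).
The single-qubit bound of Ref.~\cite{TF} holds for every $m$, with a smaller explicit constant.
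The protocol, which we call streaming fidelity estimation (SFE), couples one copy at a time to a memory of logarithmic size.
\item \textit{No asymptotic loss in the constant} (Theorem~\ref{thm:sharp}).
For every fixed target, an adaptive Clifford protocol matches the best unrestricted measurement, with $o(1/\epsilon)$ extra copies and $o(1)$ extra failure probability.
This strengthens the main theorem of Ref.~\cite{TF} already for one qubit.
\item \textit{A tight $\sqrt D$ law for few-copy measurements} (Theorems~\ref{thm:two} and \ref{thm:lower}).
At small $\epsilon$, the factor $D$ in Eq.~\eqref{eq:old} can be lowered to $\sqrt D$ using the measurements of BCFE.
No Clifford protocol with a bounded number of copies per measurement does better in the worst case.
\end{enumerate}

Several ingredients come from earlier work.
The readout of SFE is the shadow estimator of Ref.~\cite{HKP}.
Comparing a post-measurement state with a classically computed conditional target is the idea behind Refs.~\cite{HPS,GHO,CLSW}.
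Errors of many copies were collected in an auxiliary register in Ref.~\cite{MRD}, for the verification of Bell states.
Our circuit has the staircase form whose anticoncentration at logarithmic width was studied in Refs.~\cite{Lami,Magni}; related random circuits give shallow classical shadows \cite{SHH}.
The optimal constant uses magic state distillation \cite{BK,Reichardt}, and the lower bound treats adaptivity by the method of Acharya \textit{et al.}\ \cite{ACLST}.

Section~\ref{sec:sfe} develops SFE and the optimal constant.
Section~\ref{sec:few} treats few-copy measurements, and Sec.~\ref{sec:conclusion} discusses what remains open.
The standard results that we invoke are stated in Appendix~\ref{app:tools}.

\section{General theory of streaming fidelity estimation (SFE)}\label{sec:sfe}

A \textit{Clifford protocol} acts on independent copies of $\rho$ with stabilizer ancillas, Clifford gates and Pauli measurements, all noiseless.
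Classical randomness, computation and feedforward are free.
We write $F:=1-\epsilon$, and $\log$ is the natural logarithm.
Since $\epsilon$ is unknown, we state guarantees in terms of a resolution $\epsilon_0$ chosen by the user.
An \textit{$(\epsilon_0,r,\delta)$-estimator} for $\ket\psi$ outputs $\widehat\epsilon$ such that
\begin{align}\label{eq:task}
\Pr\bigl[\,|\widehat\epsilon-\epsilon|>r\max\{\epsilon,\epsilon_0\}\,\bigr]\leq\delta
\qquad\text{for every state }\rho .
\end{align}
Taking $\epsilon_0=\epsilon$ gives the guarantee considered in Ref.~\cite{TF}.

\subsection{An overview of the SFE protocol}

The starting point is that $\rho^{\otimes k}$ has fidelity $F^k\approx e^{-k\epsilon}$ with $\ket\psi^{\otimes k}$.
For $k\approx1/\epsilon$, knowing $F^k$ to additive error $O(r)$ determines $\epsilon$ to relative error $O(r)$.
Classical shadows reach this additive error in $O(1/r^2)$ shots in any dimension, including $D^k$.
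This already suggests a total of $O(1/(r^2\epsilon))$ copies.
Used directly, however, it requires prior knowledge of $\epsilon$, a register of $m/\epsilon$ qubits, and overlaps of vectors of length $D^{1/\epsilon}$.

SFE instead passes the copies one at a time through a memory of dimension $d$.
A random Clifford unitary mixes the memory with the incoming copy, and $m$ qubits are then measured to make room for the next one.
We show that each such step changes the relevant moments by $O(1/d)$, regardless of $D$.
A memory with $d=O(k)$ therefore retains the signal of $k$ copies.
Running all lengths $k=1,2,4,\ldots$ up to $1/\epsilon_0$ removes the need to know $\epsilon$.

\subsection{Estimation protocol and sample complexity}

\paragraph*{One compression step.}
Let $n>d\geq2$ be powers of two.
To \textit{compress} a state $\sigma$ from dimension $n$ to dimension $d$, apply a uniformly random Clifford unitary $U$ and measure the last $\log_2(n/d)$ qubits in the computational basis.
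Outcome $x$ has Kraus operator $K_x:=(I_d\otimes\bra{x})U$ and leaves the normalized state $\sigma'\propto K_x\sigma K_x^\dagger$.
Alongside the state, we keep a classical, unnormalized reference vector $\ket v$, updated by
\begin{align}\label{eq:update}
\ket{v'}:=\sqrt{\beta}\,K_x\ket v,\qquad \beta:=\frac{n^2-1}{nd-1}.
\end{align}
Put $w:=\langle v|v\rangle$ and $g:=\bra v\sigma\ket v\leq w$, and define $w',g'$ in the same way from $v',\sigma'$.

\begin{lem}[Moments of a compression]\label{lem:step}
Let $\gamma:=(n-d)/(nd-1)$, so that $0<\gamma\leq1/d$.
Averaged over $U$ and $x$,
\begin{align}
\E[w']=w+\gamma g,\qquad \E[g']=g+\gamma w,\qquad
\E[w'^2]\leq\Bigl(1+\frac1d\Bigr)\Bigl(1+\frac2d\Bigr)w^2 .
\end{align}
\end{lem}

\begin{proof}
Each of the $n/d$ operators $\Pi_x:=K_x^\dagger K_x$ is a random Clifford conjugate of a rank-$d$ projector, and outcome $x$ has probability $\tr(\Pi_x\sigma)$.
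Let $S$ be the swap operator.
By Theorem~\ref{thm:design},
\begin{align}
\E[w'\pm g']
=\beta\sum_x\E_U\tr\bigl[(I\pm S)\,\Pi_x^{\otimes2}\,(\sigma\otimes\proj v)\bigr]
=\beta\,\frac nd\,\frac{d(d\pm1)}{n(n\pm1)}\,(w\pm g).
\end{align}
The prefactor is $\beta(d\pm1)/(n\pm1)=1\pm\gamma$, which proves both identities.

By the same theorem, $\E_U[\Pi_x^{\otimes3}]$ has operator norm $d(d+1)(d+2)/[n(n+1)(n+2)]$.
Hence
\begin{align}
\E[w'^2]=\beta^2\sum_x\E_U\tr\bigl[\Pi_x^{\otimes3}(\sigma\otimes\proj v^{\otimes2})\bigr]
\leq\beta^2\frac{(d+1)(d+2)}{(n+1)(n+2)}\,w^2
\leq(1+\gamma)^2\,\frac{d+2}{d+1}\,w^2 .
\end{align}
The claim follows from $\gamma\leq1/d$.
\end{proof}

\paragraph*{Streaming estimator and its moments.}
A \textit{run of length $k$} with a $d$-dimensional memory consists of three steps.
\begin{enumerate}
\item Prepare the memory in $\sigma_0=\proj0$ and set $\ket{v_0}=\ket0$.
\item For $i=1,\ldots,k$, adjoin a fresh copy and compress $\sigma_{i-1}\otimes\rho$ from dimension $n=dD$ to dimension $d$.
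Call the result $\sigma_i$.
Obtain $\ket{v_i}$ by applying Eq.~\eqref{eq:update} to $\ket{v_{i-1}}\otimes\ket\psi$.
\item Apply a uniformly random Clifford unitary $V$ to the memory and measure it in the computational basis.
For outcome $y$, output
\begin{align}
Y:=(d+1)\,|\bra yV\ket{v_k}|^2-\langle v_k|v_k\rangle .
\end{align}
\end{enumerate}
The target enters only through the classical vectors $\ket{v_i}$.
With $\gamma$ as in Lemma~\ref{lem:step} for $n=dD$, define polynomials in $F$ by
\begin{align}\label{eq:poly}
A_0=B_0=1,\qquad A_i=A_{i-1}+\gamma FB_{i-1},\qquad B_i=FB_{i-1}+\gamma A_{i-1}.
\end{align}

\begin{lem}[Moments of a run]\label{lem:run}
If $d\geq16k$, then $\E[Y]=B_k(F)$ and $\E[Y^2]\leq4$.
Moreover,
\begin{align}\label{eq:slope}
|B_k(F_1)-B_k(F_2)|\geq|F_1^k-F_2^k|\qquad\text{for all }F_1,F_2\in[0,1].
\end{align}
\end{lem}

\begin{proof}
Let $w_i:=\langle v_i|v_i\rangle$ and $g_i:=\bra{v_i}\sigma_i\ket{v_i}$.
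Conditioned on the past record, adjoining a copy maps $(w_{i-1},g_{i-1})$ to $(w_{i-1},Fg_{i-1})$.
Lemma~\ref{lem:step} and induction therefore give
\begin{align}
\E[w_i]=A_i(F),\qquad \E[g_i]=B_i(F),\qquad \E[w_i^2]\leq e^{3i/d}.
\end{align}
Now condition on the record before step 3 and put $Z:=Y+w_k$.
Equation~\eqref{eq:rankone} yields
\begin{align}
\E[Z\mid\text{record}]=w_k+g_k,\qquad
\E[Z^2\mid\text{record}]=\frac{d+1}{d+2}\,(2w_k^2+4w_kg_k).
\end{align}
Thus $Y$ has conditional mean $g_k$ and conditional second moment at most $w_k^2+2w_kg_k\leq3w_k^2$.
It follows that $\E[Y]=B_k(F)$ and $\E[Y^2]\leq3e^{3/16}<4$.

By induction in Eq.~\eqref{eq:poly}, $A_i(F)$ and $B_i(F)-F^i$ have nonnegative coefficients.
So $B_k(F)-F^k$ is nondecreasing on $[0,1]$, which proves Eq.~\eqref{eq:slope}.
\end{proof}

The mean of $Y$ is thus a known function of $F$ alone.
In particular, coherent errors need no separate estimate.

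\paragraph*{Combining the run lengths.}
Set
\begin{align}
J:=\Bigl\lfloor\log_2\frac1{\epsilon_0}\Bigr\rfloor,\quad d:=2^{J+4},\quad \tau:=\frac{3r}{32},\quad
\delta_j:=2^{j-J-1}\delta,\quad L_j:=\Bigl\lceil\frac{8}{\tau^2}\log\frac2{\delta_j}\Bigr\rceil .
\end{align}
For each $j=0,\ldots,J$, SFE performs $L_j$ independent runs of length $2^j$.
It combines their outputs into the robust mean $\widehat\mu_j$ of Theorem~\ref{thm:catoni}.
It then outputs $\widehat\epsilon:=1-\widehat F$, where $\widehat F\in[0,1]$ is any solution of
\begin{align}\label{eq:consistent}
|B_{2^j}(\widehat F)-\widehat\mu_j|\leq\tau\qquad(j=0,\ldots,J).
\end{align}
Each constraint defines an interval, since $B_{2^j}$ is increasing.
If there is no solution, the output is $1$.

\begin{thm}[Streaming fidelity estimation]\label{thm:main}
Let $0<r\leq1$, $0<\epsilon_0\leq1$ and $0<\delta<1$.
For every $m\geq1$ and every $m$-qubit pure target, SFE is an $(\epsilon_0,r,\delta)$-estimator that uses
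\begin{align}
N\leq\frac{2000}{r^2\epsilon_0}\log\frac8\delta
\end{align}
copies.
Its Clifford circuits are nonadaptive, do not depend on the target, and hold at most $m+\log_2(1/\epsilon_0)+4$ qubits at a time.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:run}, Theorem~\ref{thm:catoni} and $\sum_j\delta_j<\delta$, the true fidelity satisfies Eq.~\eqref{eq:consistent} with probability at least $1-\delta$.
Assume that it does.
Put $\bar\epsilon:=\max\{\epsilon,\epsilon_0\}$, and let $k$ be the power of two with $1/2<k\bar\epsilon\leq1$.
Then $1\leq k\leq2^J$.
For $f(x):=(1-x)^k$, Eqs.~\eqref{eq:slope} and \eqref{eq:consistent} give
\begin{align}\label{eq:fclose}
|f(\widehat\epsilon)-f(\epsilon)|\leq2\tau=\frac{3r}{16}.
\end{align}
If $k=1$, then $\bar\epsilon>1/2$, and Eq.~\eqref{eq:fclose} implies $|\widehat\epsilon-\epsilon|\leq r\bar\epsilon$.

Let $k\geq2$, so that $2\bar\epsilon\leq1$, and suppose that $|\widehat\epsilon-\epsilon|>r\bar\epsilon$.
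The interval between $\epsilon$ and $\widehat\epsilon$ is longer than $r\bar\epsilon$, and its left endpoint is at most $\bar\epsilon$.
Since $f$ is convex and strictly decreasing on $[0,1]$, and $f(2\bar\epsilon)\leq f(\bar\epsilon)^2$,
\begin{align}
|f(\widehat\epsilon)-f(\epsilon)|>f(\bar\epsilon)-f((1+r)\bar\epsilon)
\geq r\,[f(\bar\epsilon)-f(2\bar\epsilon)]\geq r f(\bar\epsilon)\,[1-f(\bar\epsilon)].
\end{align}
Here $1/4\leq(1-1/k)^k\leq f(\bar\epsilon)\leq e^{-1/2}<3/4$.
The right-hand side is therefore at least $3r/16$, which contradicts Eq.~\eqref{eq:fclose}.

Finally, $8/\tau^2<911/r^2$, and so
\begin{align}
N=\sum_{j=0}^J2^jL_j
\leq2^J\sum_{i\geq0}2^{-i}\Bigl[1+\frac{911}{r^2}\Bigl(\log\frac4\delta+i\log2\Bigr)\Bigr]
=2^{J+1}\Bigl[1+\frac{911}{r^2}\log\frac8\delta\Bigr].
\end{align}
The stated bound follows from $2^J\leq1/\epsilon_0$.
\end{proof}

For comparison, the single-qubit proof in Ref.~\cite{TF} uses more than $9216\,r^{-2}\epsilon^{-1}\log(12/\delta)$ copies and assumes $\epsilon\leq1/4$.
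SFE applies $O((m+\log(1/\epsilon_0))^2)$ elementary Clifford gates per copy.
The classical computer applies the same gates to a vector of at most $16D/\epsilon_0$ amplitudes.
Because the circuits do not depend on the target, one data set serves $M$ targets if $\delta$ is replaced by $\delta/M$.

A smaller memory also helps.
Given $q\geq4$ memory qubits with $\epsilon_1:=2^{4-q}>\epsilon_0$, run SFE with parameters $(\epsilon_1,r\epsilon_0/\epsilon_1,\delta)$.
This satisfies Eq.~\eqref{eq:task} with $O(2^{-q}r^{-2}\epsilon_0^{-2}\log(8/\delta))$ copies.
Each additional memory qubit thus halves the bound until the optimal order is reached.

\subsection{Optimal dependence on the parameters and the optimal constant}

For $r\leq1/8$, $\delta<1/8$ and small $\epsilon_0$, arbitrary collective measurements need
\begin{align}\label{eq:known}
\Omega\!\left(\frac{1}{r^2\epsilon_0}\log\frac1\delta\right)
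\end{align}
copies for every target \cite[Theorem B.2]{TF}; see also Ref.~\cite{Lee}.
The proof compares states of infidelities $\epsilon_0$ and $(1+4r)\epsilon_0$.
Theorem~\ref{thm:main} is therefore optimal in $m$, $r$, $\epsilon_0$ and $\delta$ simultaneously.
We now show that adaptivity removes the remaining constant factor.
For a given target, let $N_{\rm Cl}(\epsilon_0,r,\delta)$ be the least number of copies with which a Clifford protocol satisfies Eq.~\eqref{eq:task}.
Let $N_{\rm all}(\epsilon_0,r,\delta)$ be the same quantity for arbitrary measurements.

\begin{thm}[Optimal constant]\label{thm:sharp}
Fix a pure target, $0<r\leq1$, and $\delta,\xi>0$ with $\delta+\xi<1$.
For all sufficiently small $\epsilon_0$,
\begin{align}\label{eq:sharp}
N_{\rm Cl}(\epsilon_0,r,\delta+\xi)\leq N_{\rm all}(\epsilon_0,r,\delta)+\frac{\xi}{\epsilon_0}.
\end{align}
In particular, as $\epsilon_0\to0$,
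\begin{align}\label{eq:explicit}
N_{\rm Cl}(\epsilon_0,r,\delta)\leq\frac{2+2r/3+o(1)}{r^2\epsilon_0}\log\frac2\delta .
\end{align}
\end{thm}

The idea is to compress the copies into a bounded number of qubits.
Only a bounded number of non-Clifford gates is then needed, and these can be distilled from $\rho$ itself.
This is not circular, because SFE first checks that $\rho$ is close to the target.

\begin{proof}
Write $N_*:=N_{\rm all}(\epsilon_0,r,\delta)$.
By Theorem~\ref{thm:main}, $N_*\leq C_0/\epsilon_0$.
Here and below, constants are independent of $\epsilon_0$ and $\rho$.

\textit{Reduction to a binomial count.}
Let $N\geq N_*$, and take an unrestricted $(\epsilon_0,r,\delta)$-estimator on $N$ copies.
Fix a unit vector $\ket u\perp\ket\psi$ and put $\rho_p:=(1-p)\proj\psi+p\proj u$.
Then $\rho_p^{\otimes N}=\E[\omega_X]$ with $X\sim\operatorname{Bin}(N,p)$.
Here $\omega_x$ is the uniform mixture of the product states with $x$ factors $u$ and $N-x$ factors $\psi$, and does not depend on $p$.
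Let $\mathcal R(x)$ be a classical sample from the output distribution of the estimator on $\omega_x$.
If $X\sim\operatorname{Bin}(N,\epsilon)$, then $\mathcal R(X)$ satisfies Eq.~\eqref{eq:task}.
It therefore suffices to sample $\operatorname{Bin}(N,\epsilon)$ approximately.
For a stabilizer target, projecting each of $N_*$ copies does this exactly.
From now on, suppose that $\ket\psi$ is not a stabilizer state.

\textit{Preliminary estimate.}
Put $\epsilon_1:=\Lambda\epsilon_0$ and run SFE with parameters $(\epsilon_1,r/2,\xi/4)$.
Choose the constant $\Lambda\geq1$ so large that this uses at most $\xi/(2\epsilon_0)$ copies.
If the result $\widetilde\epsilon$ is at least $2\epsilon_1$, output it and stop.
When SFE succeeds, $\widetilde\epsilon\geq2\epsilon_1$ forces $\epsilon\geq\epsilon_1$, so this output has error at most $r\epsilon/2$.
Also, $\epsilon>4\epsilon_1$ forces $\widetilde\epsilon\geq2\epsilon_1$.
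The remaining stage thus needs to work only when $\epsilon\leq4\Lambda\epsilon_0$.

\textit{Testing a compressed block.}
Put $\lambda:=4\Lambda C_0+1$.
Choose an integer $M$ and a power of two $d\geq2$ such that
\begin{align}\label{eq:Md}
\frac{18\lambda}{d}+\frac{\lambda^2}{2M}\leq\frac\xi4 .
\end{align}
Set $k:=\lfloor N_*/M\rfloor+d$ and $N:=Mk$.
Then $D^k>d$ and $N_*\leq N\leq N_*+Md$, so $N\epsilon\leq\lambda$ for small $\epsilon_0$.
Divide $N$ fresh copies into $M$ blocks of $k$.
Compress each block from dimension $D^k$ to dimension $d$ in a single step, with reference vector $\ket\Psi:=\ket\psi^{\otimes k}$.
Suppose for now that we can measure the projector onto $\ket{v'}$, taken to be zero if $v'=0$.
Accept the block if this projection succeeds.

Let $\Omega$ be the acceptance operator on the block, averaged over $U$.
It satisfies $0\leq\Omega\leq I$ and $\Omega\ket\Psi=\ket\Psi$, because $\ket\Psi$ is always accepted.
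For an input orthogonal to $\ket\Psi$, Lemma~\ref{lem:step} with $(w,g)=(1,0)$ gives $\E[w']=1$, $\E[g']\leq1/d$ and $\operatorname{Var}(w')\leq4/d$.
The conditional acceptance probability is $g'/w'\leq1$ when $w'>0$.
By Chebyshev's inequality, such an input is accepted with probability at most
\begin{align}
2\,\E[g']+\Pr[w'<1/2]\leq\frac2d+\frac{16}d .
\end{align}
Hence $\proj\Psi\leq\Omega\leq\proj\Psi+(18/d)(I-\proj\Psi)$.
The rejection probability of $\rho^{\otimes k}$ is therefore within $18k\epsilon/d$ of $1-F^k=\Pr[\operatorname{Bin}(k,\epsilon)\geq1]$.
Moreover, $\Pr[\operatorname{Bin}(k,\epsilon)\geq2]\leq(k\epsilon)^2/2$.
Summing over the independent blocks and using Eq.~\eqref{eq:Md}, we find that the number of rejections is within total variation distance $\xi/4$ of $\operatorname{Bin}(N,\epsilon)$.

\textit{Implementing the projections.}
We need $M$ projections on $\log_2d$ qubits each, where $M$ and $d$ are constants.
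By Theorem~\ref{thm:universal}(a) and compactness, a constant number of $T$ gates approximates all of them to any fixed accuracy, uniformly in the vectors $v'$.
By Theorem~\ref{thm:universal}(b), a Clifford protocol supplied with a constant number $C_1$ of copies of $\ket\psi$ therefore reproduces the joint outcome distribution within total variation distance $\xi/4$.
We supply $C_1$ fresh copies of $\rho$ instead.
This changes the supply by at most $\sqrt{1-F^{C_1}}\leq\sqrt{4C_1\Lambda\epsilon_0}$ in trace distance, which is below $\xi/4$ for small $\epsilon_0$.

The protocol outputs $\mathcal R$ of the number of rejections.
Including the preliminary estimate, it fails with probability at most $\delta+\xi$.
It uses at most $N_*+Md+C_1+\xi/(2\epsilon_0)$ copies, which proves Eq.~\eqref{eq:sharp}.

For Eq.~\eqref{eq:explicit}, Theorem~\ref{thm:bernstein} shows that the ideal projection satisfies Eq.~\eqref{eq:task} with $\lceil(2+2r/3)r^{-2}\epsilon_0^{-1}\log(2/\delta)\rceil$ copies.
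Apply Eq.~\eqref{eq:sharp} with $\delta-\xi$ in place of $\delta$, let $\epsilon_0\to0$, and then let $\xi\to0$.
\end{proof}

\section{Measurements on few copies: the $\sqrt D$ law}\label{sec:few}

A run of SFE coherently processes up to $1/\epsilon_0$ copies, whereas BCFE measures at most two together.
We now quantify the cost of the latter restriction.
A \textit{$k$-copy protocol} is a Clifford protocol that works in rounds.
Each round consumes at most $k$ fresh copies, and only classical information passes between rounds.
The number of copies and the circuit in each round may be chosen adaptively.
Ancillas and feedforward are allowed within a round.

\subsection{Two-copy protocol and sample complexity}

The multi-qubit version of BCFE adds to the Bell probability an estimate of the full Hilbert--Schmidt distance to the target, which involves about $D^2$ parameters.
At small $\epsilon$, only one column of $\rho$ matters.
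We keep the measurements of Ref.~\cite{TF} and apply a quadratic shadow estimator, as in Refs.~\cite{TF,GPS}, to that column alone.

\begin{thm}[Two-copy upper bound]\label{thm:two}
Let $0<r\leq1$, $\epsilon_0>0$ and $0<\delta<1/2$.
For every pure target, there is a $2$-copy protocol that uses
\begin{align}
O\!\left[\left(\frac1{r^2\epsilon_0}+\frac{\sqrt D}{r\epsilon_0}\right)\log\frac1\delta\right]
\end{align}
copies and achieves $|\widehat\epsilon-\epsilon|\leq r\epsilon$ with probability at least $1-\delta$ whenever $\epsilon_0\leq\epsilon\leq r/2$.
\end{thm}

\begin{proof}
Put $Q:=I-\proj\psi$, $\ket c:=Q\rho\ket\psi$ and $b:=(1-\tr\rho^2)/2$.
Since $\tr\rho^2=F^2+2\|c\|^2+\tr[(Q\rho Q)^2]$ and $\tr(Q\rho Q)=\epsilon$,
\begin{align}\label{eq:bias}
b+\|c\|^2=\epsilon-\tfrac12\epsilon^2-\tfrac12\tr[(Q\rho Q)^2]\in[\epsilon-\epsilon^2,\epsilon].
\end{align}
In pairwise Bell measurements on two copies, the number of singlets is odd with probability $b$ \cite{Lee,TF}.
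The frequency $\widehat b$ of this event in $L$ trials has variance at most $\epsilon/L$.

A random Clifford measurement on one copy returns a stabilizer state $\ket s$.
Define $\ket{\widehat c}:=(D+1)Q\ket s\langle s|\psi\rangle$.
By Eq.~\eqref{eq:rankone}, $\E[\widehat c]=c$, and every unit vector $\ket u\perp\ket\psi$ satisfies
\begin{align}
\E\bigl[|\langle u|\widehat c\rangle|^2\bigr]=\frac{D+1}{D+2}\bigl(1+F+\bra u\rho\ket u\bigr)\leq2 .
\end{align}
The covariance matrix $\Sigma$ of $\widehat c$ thus obeys $0\leq\Sigma\leq2Q$.
Let $c+e_1$ and $c+e_2$ be the means of two independent batches of $L$ such vectors.
Their inner product is $\|c\|^2+\langle e_1|c\rangle+\langle c|e_2\rangle+\langle e_1|e_2\rangle$, and the last three terms are centered and uncorrelated.
So $W:=\widehat b+\operatorname{Re}\langle c+e_1|c+e_2\rangle$ has mean $b+\|c\|^2$, and
\begin{align}
\operatorname{Var}(W)\leq\frac\epsilon L+\frac{2\bra c\Sigma\ket c}{L}+\frac{\tr\Sigma^2}{L^2}\leq\frac{5\epsilon}L+\frac{4D}{L^2}.
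\end{align}
For $L:=\lceil160/(r^2\epsilon_0)+12\sqrt D/(r\epsilon_0)\rceil$, this is at most $r^2\epsilon^2/16$.
The bias in Eq.~\eqref{eq:bias} is at most $r\epsilon/2$, so Chebyshev's inequality gives $\Pr[|W-\epsilon|>r\epsilon]\leq1/4$.
Each value of $W$ costs $4L$ copies.
By Hoeffding's inequality, the median of $O(\log(1/\delta))$ independent values has the required confidence.
\end{proof}

\subsection{Optimal dependence on the dimension}

\begin{thm}[Few-copy lower bound]\label{thm:lower}
Let $m\geq2$, $k\geq1$, $0<r\leq1/8$ and $0<\epsilon_0\leq1/4$.
Suppose that
\begin{align}
r\epsilon_0\leq H^{-12},\qquad H:=\min\bigl\{2^{4km^2},\,(2k+1)^{2D}\bigr\}.
\end{align}
Then there is an $m$-qubit target, depending on these parameters, for which every $k$-copy protocol achieving relative error $r$ with probability at least $2/3$ needs
\begin{align}
N>\frac{\sqrt D}{1600\,r\epsilon_0}
\end{align}
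copies.
This holds even if $\rho$ is promised to be pure with $\epsilon\in[\epsilon_0,2\epsilon_0]$.
\end{thm}

The proof constructs a state whose stabilizer outcome probabilities all change by a small relative amount under a family of coherent perturbations.
The protocol then has to detect a small shift in an unknown direction among $D-3$, which costs a factor $\sqrt D$.

\begin{proof}
Suppose that a successful protocol uses at most $N\leq\sqrt D/(1600\,r\epsilon_0)$ copies.
Put
\begin{align}
t:=(r\epsilon_0)^{1/3}\leq H^{-4},\qquad a:=4t(1+t^2)\leq5t .
\end{align}
We will use $H\geq(kD)^4\geq256$, which follows from $2^{km^2}\geq D^k\geq kD$ and $(2k+1)^{D/2}\geq kD$.
We may assume that each round ends by measuring all remaining qubits.
By Theorem~\ref{thm:stab}(b), a round on $j$ copies is then a POVM with elements $\lambda_s\proj s$, where $\lambda_s\geq0$ and $\ket s$ is a stabilizer state on $jm$ qubits.

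\textit{A vector separated from all stabilizer relations.}
Let $\mathcal V\cong\mathbb R^{D-1}$ be the real span of the basis vectors $\ket y$ with $y\neq0$.
For $h\in\mathcal V$ and $j\leq k$, define
\begin{align}
\ket{G_jh}:=\sum_{i=1}^j\ket0^{\otimes(i-1)}\ket h\ket0^{\otimes(j-i)},\qquad \|G_jh\|^2=j\|h\|^2 .
\end{align}
Rescale each stabilizer state $\ket s$ to a vector $\ket{\tilde s}$ with entries in $\{0,\pm1,\pm \mathrm{i}\}$, using Theorem~\ref{thm:stab}(a).
Then $\langle\tilde s|G_jh\rangle=b\cdot h:=\sum_{y\neq0}b_yh_y$, where the $b_y$ are Gaussian integers with $|b_y|\leq k$.

At most $H$ vectors $b$ arise as $s$ and $j\leq k$ vary.
The bound $(2k+1)^{2D}$ is immediate.
For the other bound, project all registers of $\ket{\tilde s}$ except one onto $\ket0$.
The result is zero or a rescaled $m$-qubit stabilizer state, so it takes at most $1+4\cdot2^{3m^2}\leq2^{4m^2}$ values.
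A list of $k$ such vectors, padded with zeros, determines $b$.

Choose $z$ uniformly from $\{1,\ldots,2H\}^{D-1}$.
For each $b\neq0$, we have $\Pr[b\cdot z=0]\leq1/(2H)$.
Hence some $z$ makes all these Gaussian integers nonzero, and so of modulus at least one.
The unit vector $h_0:=z/\|z\|$ then satisfies
\begin{align}\label{eq:separated}
|b\cdot h_0|\geq\frac1{2H\sqrt D}\qquad\text{for every }b\neq0\text{ that arises.}
\end{align}

\textit{The hypotheses.}
Extend $h_0$ to an orthonormal basis $h_0,u,e_1,\ldots,e_\ell$ of $\mathcal V$, where $\ell=D-3\geq D/4$.
Let $\theta:=\ell^{-1/2}\sum_i\eta_ie_i$, with independent uniform signs $\eta_i$, and define
\begin{align}
h_\theta:=(1-a)h_0+\sqrt{2a-a^2}\,\theta,\qquad
\ket{\phi(h)}:=\frac{\ket0+t\ket h}{\sqrt{1+t^2}},\qquad
\ket\psi:=\sqrt{1-\epsilon_0}\ket{\phi(h_0)}+\sqrt{\epsilon_0}\ket u .
\end{align}
Then $\|h_\theta\|=1$, $\|h_\theta-h_0\|^2=2a$ and $\langle\phi(h_0)|\phi(h_\theta)\rangle=1-4r\epsilon_0$.
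With respect to the target $\ket\psi$, the state $\phi(h_0)$ has infidelity $\epsilon_0$, and every $\phi(h_\theta)$ has infidelity
\begin{align}
1-(1-\epsilon_0)(1-4r\epsilon_0)^2\in[(1+4r)\epsilon_0,\,2\epsilon_0].
\end{align}
Since $(1-r)(1+4r)>1+r$, the protocol distinguishes the two cases.
Its record distributions for $h_0$ and for a random $h_\theta$ must therefore have total variation distance at least $1/3$.

\textit{Truncation.}
In every round, replace the input $\ket{\phi(h)}^{\otimes j}$ by
\begin{align}
\ket{\Phi_j(h)}:=\frac{\ket0^{\otimes j}+t\ket{G_jh}}{\sqrt{1+jt^2}} .
\end{align}
The squared overlap of these states is $\Pr[\operatorname{Bin}(j,t^2/(1+t^2))\leq1]\geq1-k^2t^4/2$.
The whole protocol can be run from a fixed supply containing $N$ blocks of each size $j=1,\ldots,k$.
The replacement changes this pure product supply by at most
\begin{align}
\sqrt{Nk^3t^4/2}\leq\sqrt{\sqrt D\,k^3t/3200}<0.02
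\end{align}
in trace distance.
Let $P_0$ and $P_\theta$ be the record distributions after the replacement, and put $\overline P:=\E_\theta P_\theta$.
It suffices to show that $\overline P$ and $P_0$ are within total variation distance $0.2$.

\textit{One round.}
Fix $j$, and write $\Phi:=\Phi_j(h_0)$ and $\Delta_\theta:=\Phi_j(h_\theta)-\Phi$.
We claim that every stabilizer state satisfies
\begin{align}\label{eq:ratio}
|\langle s|\Delta_\theta\rangle|\leq\zeta\,|\langle s|\Phi\rangle|,\qquad \zeta:=2HkD\sqrt{2a}.
\end{align}
Up to a common factor, the two amplitudes are $t\,b\cdot(h_\theta-h_0)$ and $b_0+t\,b\cdot h_0$, where $b_0\in\{0,\pm1,\pm\mathrm{i}\}$.
The first vanishes if $b=0$, and its modulus is always at most $tk\sqrt{2aD}$.
If $b\neq0$, the second has modulus at least $t/(2H\sqrt D)$.
For $b_0=0$ this is Eq.~\eqref{eq:separated}, and for $b_0\neq0$ the modulus is at least $1-tk\sqrt D\geq1/2$.
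This proves Eq.~\eqref{eq:ratio}.

Let $\nu$ be any distribution of $\theta$, with mean $\bar\theta$.
Let $p_\nu$ be the outcome distribution of the round for $\theta\sim\nu$, and $p_0$ the one for $h_0$.
Expanding $|\langle s|\Phi+\Delta_\theta\rangle|^2$ and using Eq.~\eqref{eq:ratio} gives
\begin{align}
|p_\nu(s)-p_0(s)|\leq\lambda_s|\langle s|\Phi\rangle|\,\bigl(2|\langle s|\E_\nu\Delta_\theta\rangle|+\zeta\,\E_\nu|\langle s|\Delta_\theta\rangle|\bigr).
\end{align}
In particular, $p_\nu$ vanishes wherever $p_0$ does.
We also have $\|\Delta_\theta\|^2\leq2jt^2a$ and $\|\E_\nu\Delta_\theta\|^2\leq jt^2(a^2+2a\|\bar\theta\|^2)$.
Bounding the relative entropy by the $\chi^2$ divergence and using $\sum_s\lambda_s\proj s=I$, we obtain
\begin{align}\label{eq:round}
\KL(p_\nu\|p_0)
&\leq8\|\E_\nu\Delta_\theta\|^2+2\zeta^2\,\E_\nu\|\Delta_\theta\|^2\nonumber\\
&\leq16jt^2a\Bigl(\|\bar\theta\|^2+\frac a2+\frac{\zeta^2}4\Bigr)
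\leq80\,j\,r\epsilon_0\Bigl(\|\bar\theta\|^2+\frac1D\Bigr).
\end{align}
The last step uses $t^2a\leq5r\epsilon_0$ and $a/2+\zeta^2/4\leq\frac52t+10tH^{5/2}\leq11H^{-3/2}\leq1/D$.

\textit{Summing over adaptive rounds.}
Following Ref.~\cite{ACLST}, we first bound how much the protocol learns about $\theta$.
Put $\Gamma:=80Nr\epsilon_0\leq\sqrt D/20$, and let $R$ be the complete record, including the random seed.
The chain rule and Eq.~\eqref{eq:round}, with $\nu$ a point mass, bound the mutual information by
\begin{align}
I(\theta;R)\leq\E_\theta\KL(P_\theta\|P_0)\leq2\Gamma .
\end{align}
Pinsker's inequality gives $\E[\E[\eta_i|R]^2]\leq2I(\eta_i;R)$.
Independence of the signs gives $\sum_iI(\eta_i;R)\leq I(\theta;R)$.
Therefore
\begin{align}
\E\bigl[\|\E[\theta|R]\|^2\bigr]\leq\frac{2}{\ell}\,I(\theta;R)\leq\frac{16\Gamma}{D}.
\end{align}

Let $j_i$ be the number of copies in round $i$, set to zero after the protocol stops.
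Let $\bar\theta_i$ be the posterior mean of $\theta$ before that round.
Both are determined by the earlier record, so conditional Jensen gives $\E[j_i\|\bar\theta_i\|^2]\leq\E[j_i\|\E[\theta|R]\|^2]$.
Apply the chain rule again, now taking $\nu$ in Eq.~\eqref{eq:round} to be the posterior.
Since $\sum_ij_i\leq N$,
\begin{align}
\KL(\overline P\|P_0)\leq80\,r\epsilon_0\sum_i\E\Bigl[j_i\Bigl(\|\bar\theta_i\|^2+\frac1D\Bigr)\Bigr]
\leq\frac{16\Gamma^2+\Gamma}{D}<0.08 .
\end{align}
By Pinsker's inequality, the total variation distance is below $0.2$.
Undoing the truncation gives at most $0.24<1/3$, a contradiction.
\end{proof}

Two consequences follow.
First, fix $k\geq2$ and $\delta<1/8$, and let $m\geq2$, $r\leq1/8$ and $\epsilon_0\leq\min\{r/4,2^{-48km^2}\}$.
By Theorems~\ref{thm:two} and \ref{thm:lower} and Eq.~\eqref{eq:known}, the worst-case sample complexity of $k$-copy protocols for $\epsilon\in[\epsilon_0,2\epsilon_0]$ is
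\begin{align}
\Theta\!\left(\frac1{r^2\epsilon_0}+\frac{\sqrt D}{r\epsilon_0}\right).
\end{align}

Second, polynomially long runs cannot be avoided.
Fix $r\leq1/8$ and $\delta\leq1/3$, and suppose that a family of $k$-copy protocols satisfies Eq.~\eqref{eq:task} with $C/\epsilon_0$ copies for all targets of all sizes.
Fix $m\geq2$ with $\sqrt D\geq1600\,rC$.
Theorem~\ref{thm:lower} then forces $2k+1>(r\epsilon_0)^{-1/(24D)}$.
Thus $k=\epsilon_0^{-\Omega(1)}$ is necessary for a dimension-independent bound, and SFE shows that $k\leq1/\epsilon_0$ is sufficient.

\section{Conclusion and discussion}\label{sec:conclusion}

Restricting to Clifford gates and Pauli measurements increases the sample complexity of infidelity estimation by at most a universal constant factor.
For a fixed target, even that factor disappears as $\epsilon\to0$, in the sense of Theorem~\ref{thm:sharp}.
The dimension matters when few copies are measured together, and its worst-case effect at small $\epsilon$ is then exactly a term $\sqrt D/(r\epsilon)$.

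Several questions remain.
We have shown that a polynomial number of copies must be processed coherently, but we have determined neither the exponent nor the least possible number of memory qubits.
The threshold on $\epsilon_0$ in Theorem~\ref{thm:sharp} depends on the target, and a uniform quantitative version would be useful.

Our results also assume independent identical copies and noiseless Clifford operations.
SFE uses more gates per copy than BCFE and stores its memory for longer.
Which protocol is preferable for a few logical qubits at realistic noise rates is therefore a separate question, which we have not studied.

\appendix

\section{Technical tools}\label{app:tools}

The first three statements concern the stabilizer formalism, and the last two are concentration bounds.

\begin{thm}[Clifford moments \cite{Webb,Zhu}]\label{thm:design}
The multi-qubit Clifford group is a unitary $3$-design.
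Consequently, let $\Pi$ be a uniformly random Clifford conjugate of a rank-$d$ projector on $\mathbb C^n$, and let $p\leq3$.
Then $\E[\Pi^{\otimes p}]$ acts on the Schur--Weyl component of a Young diagram as the scalar
\begin{align}\label{eq:content}
\prod_{(i,j)}\frac{d+j-i}{n+j-i},
\end{align}
where the product runs over the boxes of the diagram, with row $i$ and column $j$.
For $\Pi=\proj s$ of rank one,
\begin{align}\label{eq:rankone}
\E\bigl[\proj s^{\otimes p}\bigr]=\frac{1}{n(n+1)\cdots(n+p-1)}\sum_{\pi\in S_p}W_\pi ,
\end{align}
where $W_\pi$ permutes the tensor factors.
\end{thm}

Equation~\eqref{eq:content} is the ratio of the dimensions of the corresponding irreducible representations of $U(d)$ and $U(n)$.
For $n>d\geq2$ and $p\leq3$, its factors are nonnegative and increase with $j-i$.
The largest eigenvalue therefore belongs to the symmetric subspace.

\begin{thm}[Stabilizer states \cite{DDM,AG}]\label{thm:stab}
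(a) Every stabilizer state is proportional to a vector with entries in $\{0,\pm1,\pm\mathrm{i}\}$.
There are $2^m\prod_{i=1}^m(2^i+1)\leq2^{3m^2}$ stabilizer states on $m$ qubits.
(b) Clifford unitaries, projections onto Pauli eigenspaces, and contraction of a qubit with $\bra0$ map a stabilizer state to zero or to a multiple of a stabilizer state.
\end{thm}

Applying (b) backwards along each branch of a fully measured Clifford circuit shows that its POVM elements are nonnegative multiples of stabilizer projectors of rank one.

\begin{thm}[Universality and distillation]\label{thm:universal}
Let $T:=\operatorname{diag}(1,e^{\mathrm{i}\pi/4})$.
(a) Clifford and $T$ gates generate a dense subgroup of the unitary group, up to phase \cite{Boykin}.
A Clifford protocol implements $T$ by consuming one copy of $T\ket+$ \cite{BK}.
(b) For every pure non-stabilizer state $\ket\psi$ on any number of qubits and every $\kappa>0$, a Clifford protocol converts finitely many copies of $\ket\psi$ into a state within trace distance $\kappa$ of $T\ket+$ \cite[Corollary 2 and its proof]{Reichardt}.
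\end{thm}

\begin{thm}[Bernstein's inequality]\label{thm:bernstein}
If $X\sim\operatorname{Bin}(N,\epsilon)$ and $x>0$, then
$\Pr[|X/N-\epsilon|\geq x]\leq2\exp[-Nx^2/(2\epsilon+2x/3)]$.
\end{thm}

\begin{thm}[Robust mean, after Catoni \cite{Catoni}]\label{thm:catoni}
Let $Y_1,\ldots,Y_L$ be independent copies of a real random variable with mean $\mu$ and second moment at most $4$.
For $\tau>0$, put
\begin{align}
\alpha:=\frac\tau4,\qquad \varphi(x):=\operatorname{sgn}(x)\log\Bigl(1+|x|+\frac{x^2}2\Bigr),\qquad
\widehat\mu:=\frac1{L\alpha}\sum_{i=1}^L\varphi(\alpha Y_i).
\end{align}
Then $\Pr[|\widehat\mu-\mu|>\tau]\leq2e^{-L\tau^2/8}$.
\end{thm}

\begin{proof}
Since $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\geq1$, we have $e^{\pm\varphi(x)}\leq1\pm x+x^2/2$ for all real $x$.
Hence $\E[e^{\pm\varphi(\alpha Y_i)}]\leq e^{\pm\alpha\mu+2\alpha^2}$.
By Markov's inequality, each tail has probability at most $e^{L(2\alpha^2-\alpha\tau)}=e^{-L\tau^2/8}$.
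\end{proof}

\end{document}
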